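\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rfull}{R^*_{\textnormal{full}}}

\begin{document}

\title{Coded Caching with User Cooperation:\\ When a Bounded Number of Partitions Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a caching network in which a server broadcasts to $K$ users while the users, partitioned into at most $\alpha$ groups, multicast inside their groups. Each user stores a fraction $\mu$ of a library of $N$ files. Chen \emph{et al.} showed that parallel transmission multiplies the coded multicasting gain if the network can realize every partition. We ask how many partitions are needed. For fixed $\mu,\epsilon,\delta>0$, large $K$ and $\alpha\ge K^{\delta}$, we prove that a number of partitions independent of $K$ and $N$ brings the delay within a factor $1+\epsilon$ of the optimum over all codes, all partitions and all numbers of groups. Conversely, if $\alpha=K^{o(1)}$ and $N\ge\mu^{-2}$, then for large $K$ no code using a bounded number of partitions improves by more than a factor $4$ on the delay $(1-\mu)/\mu$, which the server attains alone. Finally, for one-shot schemes with a silent server and $N\ge K$, we show that $P$ partitions force a delay of at least $(1-\mu)+(1-\mu)^2/(P\mu)$. This bound is attained for a family of cache sizes when the users form a $P$-dimensional grid.
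\end{abstract}

\begin{IEEEkeywords}
Coded caching, user cooperation, flexible networks, reconfiguration, delay
\end{IEEEkeywords}

\section{Introduction}

Suppose that each of $K$ users stores a fraction $\mu$ of a library. The coded caching schemes of Maddah-Ali and Niesen \cite{Centralized,Decentralized} serve any demands over one shared link with a delay of at most $(1-\mu)/\mu$ file transmissions. For many users and files, this is within a factor $2$ of optimal \cite{Factor2}. One may hope to do much better by letting many users transmit at once. In a geometric device-to-device (D2D) network this hope fails: Ji, Caire and Molisch \cite{D2D} showed that spatial reuse does not improve the scaling law of coded multicasting.

Chen, Yin, You, Geng and Wu \cite{Source} (see also \cite{Journal}) found a network in which the two gains multiply. While the server broadcasts, the users form up to $\alpha$ groups, and one member of each group multicasts to the others. For integer $t=K\mu$ and $\alpha$ active groups, their scheme has delay
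\begin{equation}\label{eq_source}
\frac{K(1-\mu)}{1+t+\alpha\min\{\lfloor K/\alpha\rfloor-1,t\}} .
\end{equation}
With the best number of active groups, they bound its gap to the optimum by a factor $31$. For fixed $\alpha$ and $K\to\infty$, the delay \eqref{eq_source} tends to $(1-\mu)/(\mu+\min\{1,\alpha\mu\})$. It falls below $1$ once $\alpha\ge1/\mu$, however small the caches are.

This gain rests on an assumption taken from the flexible multi-server networks of \cite{Multiserver}: the users can be regrouped arbitrarily at any moment. The scheme relies on this heavily. Let the groups have size $g=\lfloor K/\alpha\rfloor\le t+1$. A subfile is delivered to a user inside a group only if the other $g-1$ members store it. For a given user and group, at most a fraction $(t/(K-1))^{g-1}$ of the missing subfiles qualify. Hence at least $((K-1)/t)^{g-1}$ different partitions are used, a number exponential in $K/\alpha$ for fixed $\mu<1$. It is therefore unclear how much of the gain survives in a network with few configurations.

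In this paper the network offers only a fixed \emph{menu} of $P$ partitions. We obtain the following results.
\begin{itemize}
\item Fix $\mu,\epsilon,\delta>0$. For large $K$ and $\alpha\ge K^\delta$, there is a menu whose size depends only on $\mu,\epsilon,\delta$ and whose optimal delay is within a factor $1+\epsilon$ of that of the fully flexible network. The fully flexible network may use any number of groups, coded or nonlinear placement, and relaying. The same menu supports an explicit scheme whose delay is arbitrarily close to $1-\sqrt\mu$.
\item Polynomially many groups are necessary. If $\alpha^P\le\mu K$ and there are at least $\mu^{-2}$ files, then every code has delay at least $(1-\mu)/(4\mu)$. For fixed $\mu\le1/10$ and at least $K$ files, a bounded menu is thus nearly optimal if and only if $\alpha=K^{\Omega(1)}$.
\item For one-shot schemes with a silent server and at least $K$ files, the delay is at least $(1-\mu)+(1-\mu)^2/(P\mu)$, whatever the value of $\alpha$. A scheme on a $P$-dimensional grid meets this bound for a family of cache sizes.
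\end{itemize}
The first result is asymptotic, and its constants are very large. It compares the two optimal delays without determining either of them.

The closest earlier work on fixed overlapping groups concerns combination networks. Zewail and Yener \cite{Zewail} combine a maximum distance separable (MDS) code with a separate caching scheme for each relay. Wan \emph{et al.} \cite{Wan1,Wan2} observed that one stored packet can be useful at several relays of a user, and that an MDS code lets a user skip the packets that are costly to deliver. Our grid scheme uses both observations. The main construction indexes users by tuples of coordinates and packets by colorings of those coordinates, as in Shangguan, Zhang and Ge \cite{Shangguan}. Its use of small shifts in nearly disjoint sets of coordinates, together with concentration of measure, is inspired by the Ruzsa--Szemer\'edi graphs of \cite{Fischer,AMS}. Such graphs were applied to caching in \cite{Shanmugam}. The schemes in \cite{Shangguan,Shanmugam} reduce the number of packets on a single shared link, whereas we reduce the number of groups to which a user ever belongs.

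Section \ref{Sec_Model} defines the model and Section \ref{Sec_Results} states the theorems. The main construction is in Section \ref{Sec_Scheme}, and Section \ref{Sec_Conclusion} lists what remains open. The other proofs are in the appendices.

\section{System Model and Problem Definition}\label{Sec_Model}

We write $[n]=\{1,\ldots,n\}$. A server holds $N$ independent files $W_1,\ldots,W_N$, each uniform on $\{0,1\}^F$. There are $K$ users, each with a cache of $MF$ bits, and $\mu\triangleq M/N\in(0,1]$.

A \emph{$(P,\alpha)$-menu} $\cP$ is a set of at most $P$ partitions of $[K]$, each with at most $\alpha$ parts. The parts are called \emph{groups}. The menu is a property of the network and does not depend on the demands.

In the placement phase, user $k$ stores an arbitrary function $Z_k$ of the library, of length at most $MF$ bits. In the delivery phase, the demand vector $\mathbf d=(d_1,\ldots,d_K)\in[N]^K$ is announced to all nodes. The delivery consists of a fixed number of channel uses. In each of them,
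\begin{itemize}
\item the server broadcasts one bit to all users, and
\item one partition of $\cP$ is in force, and in each of its groups one member sends one bit to the other members.
\end{itemize}
The sequence of partitions and senders may depend on $\mathbf d$, but not on the contents of the files. A bit sent by a user may be any function of $\mathbf d$, its cache and the bits it has received so far. In particular, relaying is allowed.

Let $X$ be the string sent by the server, which is a function of $\mathbf d$ and the library. Let $Y_k$ be the string sent in the groups of user $k$, one bit per channel use. User $k$ outputs an estimate $\psi_{k,\mathbf d}(X,Y_k,Z_k)$ of $W_{d_k}$.

A delay $R$ is \emph{achievable} with $\cP$ if, for every $\gamma>0$ and all large $F$, some scheme with at most $RF$ channel uses has error probability at most $\gamma$ for every user and every demand vector. The infimum of the achievable delays is $R^*(\cP)$.

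Our benchmark is $\Rfull$, the optimal delay when the menu contains all partitions of $[K]$. Every scheme for the model of \cite{Source}, with any number of parallel senders, can be run with this menu. Clearly $\Rfull\le R^*(\cP)$ for every $\cP$.

One of our results concerns a restricted class of schemes. We call a scheme \emph{one-shot} if the server is silent and the following hold for some integer $L$.
\begin{itemize}
\item Each file is encoded, separately and by an arbitrary code, into packets of $F/L$ bits. Each user stores at most $ML$ whole packets.
\item Time is divided into slots of $F/L$ channel uses. In a slot, each sender transmits the XOR of some packets that it stores. A listener recovers a summand if it stores all the other summands.
\item Each user decodes its file without error from the packets of that file that it has stored or recovered.
\end{itemize}
The term is borrowed from \cite{Yapar}, where a similar restriction is studied under uncoded placement. The deterministic scheme of \cite{D2D} and the user transmissions of \cite{Source} are of this type.

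\section{Main Results}\label{Sec_Results}

\begin{Theorem}\label{Thrm_Upper}
Let $a\ge2$ and $0<\eta<1$ be real numbers, and put
\[
q\triangleq\lceil 68a\rceil,\qquad \lambda\triangleq\lceil\ln(5/\eta)\rceil .
\]
If $K\ge 2^{16q^2\lambda}$ and $\alpha\ge K^{1/a}$, then there is a $(P,\alpha)$-menu $\cP$ with
\begin{equation}\label{eq_P}
P\le(2q)^{64q\lambda}
\end{equation}
such that, for all $N$ and $M$ with $\mu>\eta$,
\begin{equation}\label{eq_main}
R^*(\cP)\le\min\Big\{\frac{\mu}{\mu-\eta}\,\Rfull,\ \ 1-\sqrt{\mu-\eta}\Big\}.
\end{equation}
\end{Theorem}
\begin{proof}
The construction and its analysis are given in Section \ref{Sec_Scheme}.
\end{proof}

The choice $\eta=\mu\epsilon/(1+\epsilon)$ gives $R^*(\cP)\le(1+\epsilon)\Rfull$. For fixed $a$, the bound \eqref{eq_P} is polynomial in $1/\eta$ and does not involve $K$ or $N$. The theorem also allows $a$ to grow as fast as a small multiple of $\sqrt{\ln K}$, for fixed $\eta$. In that case both $\alpha$ and $P$ can be $K^{o(1)}$.

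The schedule in the proof does not depend on the demands, and it uses each partition during a single time interval. The network is therefore reconfigured at most $P-1$ times. Equivalently, it can be static, with each user attached to $P$ shared links of rate at most $1$ in total.

The second bound in \eqref{eq_main} is attained with uncoded placement. For comparison, the denominator of \eqref{eq_source} is at most $K+t$, so for $\mu<1$ that delay is at least
\[
\frac{1-\mu}{1+\mu}>\frac{1-\mu}{1+\sqrt\mu}=1-\sqrt\mu .
\]
For small $\eta$, the bounded menu thus gives a smaller delay than \eqref{eq_source} does with any number of groups.

\begin{Theorem}\label{Thrm_Lower}
If $\alpha^P\le\mu K$ and $N\ge\mu^{-2}$, then every $(P,\alpha)$-menu $\cP$ satisfies
\begin{equation}\label{eq_lower}
R^*(\cP)\ge\frac{1-\mu}{4\mu}.
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{App_Converse}.
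\end{proof}

The server alone achieves $(1-\mu)/\mu$, so in this range cooperation gains at most a factor $4$ over that delay. The two theorems together decide when a bounded menu is enough.

\begin{Corollary}\label{Cor_Threshold}
Fix $0<\mu\le1/10$ and $0<\epsilon\le1$. Let $N\ge K$ and $\alpha$ be functions of $K$, and let $M=\mu N$. The following are equivalent.
\begin{enumerate}
\item There is a constant $P$ such that, for all large $K$, some $(P,\alpha)$-menu $\cP$ has $R^*(\cP)\le(1+\epsilon)\Rfull$.
\item $\liminf_{K\to\infty}\ln\alpha/\ln K>0$.
\end{enumerate}
\end{Corollary}
\begin{proof}
If 2) holds, apply Theorem \ref{Thrm_Upper} with a large constant $a$ and $\eta=\mu\epsilon/(1+\epsilon)$. If 2) fails, then for each constant $P$ we have $\alpha^P\le\mu K$ for infinitely many $K$. For all large such $K$, Theorem \ref{Thrm_Lower} gives $R^*(\cP)\ge9/4$ for every $(P,\alpha)$-menu. On the other hand, $\Rfull\le1$ for large $K$ by Theorem \ref{Thrm_Upper}, so $(1+\epsilon)\Rfull\le2$.
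\end{proof}

For one-shot schemes we can quantify the value of each additional partition.

\begin{Theorem}\label{Thrm_OneShot}
Let $N\ge K$. For any $\alpha$, every one-shot scheme with a $(P,\alpha)$-menu has delay
\begin{equation}\label{eq_oneshot}
R\ge(1-\mu)+\frac{(1-\mu)^2}{P\mu}.
\end{equation}
For all integers $P\ge1$ and $1\le \tau<m$, a one-shot scheme attains equality when
\[
K=m^P,\qquad \alpha=m^{P-1},\qquad \mu=\frac{\tau}{\tau+P(m-\tau)} .
\]
\end{Theorem}
\begin{proof}
See Appendix \ref{App_OneShot}.
\end{proof}

For $P=1$, the right side of \eqref{eq_oneshot} is $(1-\mu)/\mu$, the delay of \cite{D2D}. When $P\mu$ is small, $P$ partitions divide this delay by about $P$. For fixed $P$, the cache fractions at which equality holds become dense in $(0,1)$ as $m$ grows.

\section{Proof of Theorem \ref{Thrm_Upper}}\label{Sec_Scheme}

The main step is to let the users deliver an entire file to every user in unit time, with no help from the server and with cache fraction $\eta$. Almost every transmitted bit must then be useful to almost all members of a large group. This leads to two requirements.
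\begin{itemize}
\item A packet may be stored by only a small fraction of the users. Yet almost every other user must belong to some group in which nearly everyone stores that packet.
\item The packets must fit together. Almost all members of a group must be served by one XOR, in which each of them stores every summand intended for the others.
\end{itemize}
Sections \ref{Sub_Menu} and \ref{Sub_Core} meet these requirements. Section \ref{Sub_Reduction} then shows that the resulting scheme can replace the user transmissions of an arbitrary code.

We use Hoeffding's inequality \cite{Hoeffding} in the following form. Let $S$ be a sum of $r$ independent variables, each with values in an interval of length at most $b$. Then each of the events $S\ge\mathbb ES+z$ and $S\le\mathbb ES-z$ has probability at most $\exp(-2z^2/(rb^2))$.

\subsection{The Menu}\label{Sub_Menu}

Set
\[
r\triangleq32q^2\lambda,\qquad \ell\triangleq\frac{2r}{q}=64q\lambda,\qquad m\triangleq\lceil K^{32/r}\rceil .
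\]
The assumption on $K$ says that $2^r\le K^2$. Hence $m\le2K^{32/r}\le K^{34/r}$, and
\begin{equation}\label{eq_groups}
m^\ell\le K^{68/q}\le K^{1/a}\le\min\{\alpha,\sqrt K\}.
\end{equation}

Each user $k$ will have an \emph{address} $c_k\in[m]^r$. For $J\subseteq[r]$, let $\Pi_J$ be the partition in which two users share a group if and only if their addresses agree in all positions of $J$.

\begin{Lemma}\label{Lem_Address}
The addresses can be chosen so that
\begin{enumerate}
\item the addresses of any two users agree in at most $r/8$ positions, and
\item for $|J|\le\ell$, every group of $\Pi_J$ has at least $e^\lambda$ members.
\end{enumerate}
\end{Lemma}
\begin{proof}
Choose the addresses independently and uniformly. A given pair violates 1) with probability at most $2^rm^{-r/8}\le K^2K^{-4}$. There are fewer than $K^2/2$ pairs, so 1) fails with probability less than $1/2$.

Fix $J$ with $|J|\le\ell$ and a word in $[m]^J$. The number of addresses that restrict to this word is binomial, with mean at least $\sqrt K$ by \eqref{eq_groups}. By the Chernoff bound, it is below $\sqrt K/2$ with probability at most $e^{-\sqrt K/8}$. There are at most $2^rm^\ell\le K^{5/2}$ choices of $J$ and the word, and $K^{5/2}e^{-\sqrt K/8}<1/2$ because $K\ge2^{20}$. Finally, $\sqrt K/2\ge 2^{8q^2\lambda-1}\ge e^\lambda$. Both properties therefore hold with positive probability.
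\end{proof}

Fix such addresses, and define
\[
\cP\triangleq\{\Pi_J: J\subseteq[r],\ |J|\le\ell\}.
\]
By \eqref{eq_groups}, each of these partitions has at most $\alpha$ groups. Their number is at most
\[
\sum_{j\le\ell}\binom rj\le\Big(\frac{er}{\ell}\Big)^{\ell}=\Big(\frac{eq}{2}\Big)^{64q\lambda},
\]
which proves \eqref{eq_P}.

\subsection{Delivering One File per User in Unit Time}\label{Sub_Core}

\begin{Lemma}\label{Lem_Core}
There is an integer $L$ with the following property. Let $V_1,\ldots,V_N$ be arbitrary strings of $B$ bits, where $L$ divides $B$. With the menu $\cP$, a silent server and at most $\eta NB$ uncoded bits in each cache, every user $k$ can recover $V_{d_k}$ without error in at most $B$ channel uses, for every $\mathbf d$.
\end{Lemma}

\begin{proof}
\emph{Colorings.} Call the elements of $[r]\times[m]$ \emph{cells}. The cells of user $k$ are $(i,c_k(i))$ for $i\in[r]$. A \emph{coloring} is a map $y:[r]\times[m]\to[q]$. Put $\bar s\triangleq r(q+1)/2$. We say that $y$ is \emph{heavy} for user $k$ if
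\[
\sum_{i=1}^r y(i,c_k(i))\ge\bar s+\frac r8 .
\]
For a uniform coloring, this sum has mean $\bar s$. By Hoeffding's inequality, the fraction of colorings that are heavy for $k$ is at most
\begin{equation}\label{eq_heavy}
\exp\Big(-\frac{2(r/8)^2}{rq^2}\Big)=e^{-\lambda}.
\end{equation}

\emph{A random slot.} We first describe one slot by a random experiment.
\begin{enumerate}
\item Form $J\subseteq[r]$ by including each position independently with probability $1/q$.
\item Independently of $J$, draw a uniform coloring $x$.
\item In each group of $\Pi_J$, choose a uniformly random member as the \emph{sender}, independently of $x$.
\item For each user $k$, obtain a coloring $y_k$ from $x$ by changing only the cells of $k$, as follows. For $i\in J$, give the cell $(i,c_k(i))$ the color $q$. For $i\notin J$, if this cell has color $j$ in $x$, lower it to $j-1$ with probability $(j-1)/(q-1)$, and otherwise keep it. These choices are made independently.
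\end{enumerate}
The coloring $y_k$ will be the label of the packet intended for user $k$.

We claim that each $y_k$ is uniformly distributed. The cell $(i,c_k(i))$ has color $q$ in $y_k$ exactly when $i\in J$, which has probability $1/q$. It has a given color $j\le q-1$ with probability
\[
\Big(1-\frac1q\Big)\cdot\frac1q\Big(\frac{q-j}{q-1}+\frac{j}{q-1}\Big)=\frac1q .
\]
The remaining cells keep their uniform colors from $x$. The colors of different cells in $y_k$ depend on disjoint sets of independent choices, which proves the claim.

\emph{Good users.} Define the \emph{score} of user $k$ by
\[
S_k\triangleq q|J|+\sum_{i\notin J}x(i,c_k(i)),
\]
and call $k$ \emph{good} if $S_k\ge\bar s+r/4$. The score is a sum of $r$ independent variables with values in $[q]$, one for each position $i$. Each has mean
\[
\frac1q\cdot q+\Big(1-\frac1q\Big)\frac{q+1}2=\frac{q+1}2+\frac{q-1}{2q}\ge\frac{q+1}2+\frac38 .
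\]
Thus $\mathbb ES_k\ge\bar s+3r/8$, and the computation in \eqref{eq_heavy} gives
\begin{equation}\label{eq_good}
\Pr(k\text{ is not good})\le e^{-\lambda}.
\end{equation}

The following property makes the XORs decodable.
\begin{quote}
$(\ast)$\quad If $k'\ne k$ lie in the same group of $\Pi_J$ and $k'$ is good, then $y_k$ is heavy for $k'$.
\end{quote}
To prove it, consider the cell $(i,c_{k'}(i))$. If $i\in J$, it is also a cell of $k$, so its color in $y_k$ is $q$. If $i\notin J$ and $c_{k'}(i)\ne c_k(i)$, its color in $y_k$ is the same as in $x$. If $i\notin J$ and $c_{k'}(i)=c_k(i)$, its color has dropped by at most $1$. By Lemma \ref{Lem_Address}, the last case occurs for at most $r/8$ positions. Hence
\[
\sum_{i=1}^r y_k(i,c_{k'}(i))\ge S_{k'}-\frac r8\ge\bar s+\frac r8 ,
\]
which is $(\ast)$.

\emph{Served users.} User $k$ is \emph{served} unless one of the following four events occurs. Each has probability at most $e^{-\lambda}$.
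\begin{itemize}
\item $|J|>\ell$. Since $\mathbb E|J|=r/q$ and $\ell=2r/q$, Hoeffding's inequality bounds the probability by $\exp(-2r/q^2)\le e^{-\lambda}$.
\item $|J|\le\ell$ and $k$ is the sender of its group. Here we use part 2) of Lemma \ref{Lem_Address}.
\item $k$ is not good. This is \eqref{eq_good}.
\item The sender of the group of $k$ is not good. Given $J$, all users have the same probability of being good, and the sender is independent of $x$. So this event has the same probability as the previous one.
\end{itemize}
Therefore
\begin{equation}\label{eq_served}
\Pr(k\text{ is not served})\le4e^{-\lambda}.
\end{equation}

\emph{The schedule.} The experiment has finitely many outcomes, all with rational probabilities. Let $L$ be a common denominator. Assign outcomes to $L$ slots $\omega\in[L]$, so that an outcome of probability $p$ occupies $pL$ slots. The probabilities above now become fractions of slots.

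Split each $V_n$ into packets $V_{n,1},\ldots,V_{n,L}$ of $B/L$ bits. Since $y_k$ is uniform, each coloring appears exactly $L/q^{rm}$ times among $y_k(1),\ldots,y_k(L)$. Label the packet indices $1,\ldots,L$ with colorings, again using each coloring $L/q^{rm}$ times. For each user $k$ we can then fix a bijection $\pi_k:[L]\to[L]$ such that index $\pi_k(\omega)$ has label $y_k(\omega)$.

\emph{Placement.} For every $n$, user $k$ stores $V_{n,j}$ if the label of $j$ is heavy for $k$, or if $j=\pi_k(\omega)$ for a slot $\omega$ in which $k$ is not served. By \eqref{eq_heavy} and \eqref{eq_served}, it stores at most a fraction $5e^{-\lambda}\le\eta$ of each string.

\emph{Delivery.} Slots with $|J|>\ell$ are skipped. In any other slot $\omega$, the partition $\Pi_J\in\cP$ is in force, and the sender of each group $\cG$ transmits
\[
\bigoplus_{k\in\cG:\ k\text{ is served in }\omega}V_{d_k,\pi_k(\omega)} .
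\]
If the sum is nonempty, the sender is good and is not one of the served users. By $(\ast)$, it stores every summand. Each served user is also good, so by $(\ast)$ it stores the summands of all the other served users, and it recovers its own.

Thus, for every $\omega$, user $k$ either stores or recovers $V_{d_k,\pi_k(\omega)}$. As $\pi_k$ is a bijection, it obtains all of $V_{d_k}$. There are at most $L$ slots, each of $B/L$ channel uses.
\end{proof}

The slots can be run in any order, so those with the same $J$ can be made consecutive. The scheme is one-shot. For $N\ge K$, Theorem \ref{Thrm_OneShot} shows that any one-shot scheme with delay $1$ and cache fraction $\eta$ needs $P\ge(1-\eta)^2/\eta^2$. Within this class, a polynomial dependence of $P$ on $1/\eta$ is therefore unavoidable.

\subsection{Simulating an Arbitrary Code}\label{Sub_Reduction}

We now prove the first bound in \eqref{eq_main}. In a general scheme, $Y_k$ depends on all files and all demands, so Lemma \ref{Lem_Core} cannot deliver it. Following the binning idea of Slepian and Wolf \cite{SW}, we replace $Y_k$ by a hash of the requested file, which can be computed during placement.

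Let $R>\Rfull$ and $R'\triangleq\mu R/(\mu-\eta)$. It suffices to show that $R^*(\cP)\le R'$. If $R'\ge1$, apply Lemma \ref{Lem_Core} to the files, padded to a multiple of $L$ bits. Since $\eta<\mu$, this gives $R^*(\cP)\le1\le R'$. So assume that $R'<1$, and put
\[
\beta\triangleq\frac{\eta R'}{\mu}\in(0,1),\qquad\text{so that}\quad R'=R+\beta .
\]

Split each file as $W_n=(W_n',W_n'')$, where $W_n'$ has $F'=\lfloor(1-\beta)F\rfloor$ bits. Fix $\gamma>0$. For large $F$, the fully flexible network has a scheme for the library $W_1',\ldots,W_N'$ with at most $RF'$ channel uses and error probability at most $\gamma$. Let $Z_k$, $X$ and $\psi_{k,\mathbf d}$ be its caches, server signal and decoders.

Choose an integer $b$ with $KN^K2^{-b}\le\gamma$. For a function $h:\{0,1\}^{F'}\to\{0,1\}^{\lceil RF'\rceil+b}$, to be fixed below, define
\[
V_n\triangleq\big(h(W_n'),\,W_n''\big).
\]
This string has at most $(R(1-\beta)+\beta)F+b+2=(R'-\beta R)F+b+2$ bits. Since $\beta R>0$, for large $F$ it can be padded to a length $B\le R'F$ that is divisible by $L$.

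In the new scheme, user $k$ stores $Z_k$ and its cache from Lemma \ref{Lem_Core} for $V_1,\ldots,V_N$. The total size is at most
\[
(1-\beta)MF+\eta NR'F=MF .
\]
During delivery, the server sends $X$, and at the same time the users run the scheme of Lemma \ref{Lem_Core}. Both finish within $R'F$ channel uses. User $k$ then knows $X$, $Z_k$, $h(W'_{d_k})$ and $W''_{d_k}$.

To find $W'_{d_k}$, user $k$ lists the values $\psi_{k,\mathbf d}(X,y,Z_k)$ for all strings $y$ of the length of $Y_k$. This list does not depend on $h$ and has at most $2^{RF'}$ entries. It contains $W'_{d_k}$ with probability at least $1-\gamma$. The user outputs an entry whose hash equals $h(W'_{d_k})$.

If $h$ is a uniformly random function, the probability that the list has an entry other than $W'_{d_k}$ with this hash is at most $2^{-b}$. The sum of these probabilities over all $k$ and $\mathbf d$ is at most $\gamma$. Hence there is one fixed $h$ for which the sum is at most $\gamma$. With this $h$, the error probability is at most $2\gamma$ for every user and demand vector, so $R'$ is achievable with $\cP$.

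\subsection{The Explicit Bound}

On a shared link with cache fraction $f\in(0,1]$, the uncoded placement of \cite{Decentralized} achieves the delay $\frac{1-f}{f}(1-(1-f)^K)\le\frac{1-f}{f}$, for all $K$ and $N$. Take $f=\sqrt{\mu-\eta}$. The server applies this scheme to a fraction $f$ of each file, with cache fraction $f$ on that part, and needs time at most $1-f$. Simultaneously, the users deliver the remaining fraction $1-f$ by Lemma \ref{Lem_Core}, also in time at most $1-f$.

The total cache fraction is at most $f^2+\eta(1-f)<\mu$, and rounding has no effect as $F\to\infty$. Hence $R^*(\cP)\le1-\sqrt{\mu-\eta}$. This completes the proof of Theorem \ref{Thrm_Upper}.

\section{Conclusions}\label{Sec_Conclusion}

For a fixed cache fraction and many users, a bounded number of partitions into $K^\delta$ groups comes arbitrarily close to the optimal delay of a fully flexible cooperation network. For small cache fractions and large libraries, no bounded number of partitions into $K^{o(1)}$ groups does so.

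The exact number of partitions remains open. For $\alpha=K^{1/a}$ and a fixed small cache fraction, our lower bound on $P$ is linear in $a$, while our upper bound is $\exp(O(a\ln a))$. The construction does not cover the case in which $\ln\alpha$ is much smaller than $\sqrt{\ln K}$. We also make no claim that \eqref{eq_oneshot} extends to schemes that relay or that decode several transmissions jointly.

\appendices

\section{Converse Proof}\label{App_Converse}

We prove Theorem \ref{Thrm_Lower} with the following bound of Yu, Maddah-Ali and Avestimehr \cite[Theorem 2 and Eq. (21)]{Factor2}. In a shared-link caching system with $s$ users and $N\ge s(s+1)/2$ files, every achievable rate, under arbitrary placement, is at least $s-s(s+1)\mu/2$.

Let $s=\lfloor1/\mu\rfloor$, so that $N\ge s^2\ge s(s+1)/2$. Associate with each user the list of its groups in the partitions of $\cP$. There are at most $\alpha^P$ such lists, and $K/\alpha^P\ge1/\mu\ge s$. So there are $s$ users that lie in a common group in every partition of $\cP$.

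Fix the demands of all other users, and consider a scheme with delay $R$. The $s$ chosen users have the same string $Y_k=Y$, whichever partitions and senders are used. For each demand vector, $(X,Y)$ is a function of the library with at most $2RF$ bits. A server that broadcasts $(X,Y)$ therefore serves these $s$ users over a shared link with rate $2R$. It follows that
\[
2R\ge s-\frac{s(s+1)}2\mu
=\frac{1-\mu}{2\mu}+\frac{(1-s\mu)\big((s+1)\mu-1\big)}{2\mu}
\ge\frac{1-\mu}{2\mu},
\]
where the last step uses $s\mu\le1<(s+1)\mu$. This proves \eqref{eq_lower}.

\section{Proof of Theorem \ref{Thrm_OneShot}}\label{App_OneShot}

\subsection{Lower Bound}

Run the scheme for the $N$ demand vectors given by $d_k\equiv k+j\pmod N$, for $j\in[N]$. In each run the demands are distinct, and each user requests each file in exactly one run.

For every packet of its requested file that a user recovers but does not store, select one transmission from which it is recovered. Call this a \emph{delivery}. To decode a file, a user needs at least $L$ of its packets, and it stores at most $ML$ packets in total. So the number $D$ of deliveries in all runs satisfies
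\begin{equation}\label{eq_D}
D\ge KNL(1-\mu).
\end{equation}
The bound is trivial for $\mu=1$, so we may assume $D>0$.

For a packet $p$ and a group $\cG$ of the menu, let $u(p,\cG)$ be the number of members of $\cG$ that store $p$. Let $v(p,\cG)$ be the number of deliveries of $p$ made inside $\cG$. These deliveries go to distinct members that do not store $p$. Moreover, each user belongs to at most $P$ groups. Hence
\begin{equation}\label{eq_uv}
|\cG|\ge u(p,\cG)+v(p,\cG),\qquad \sum_{p,\cG}u(p,\cG)\le PKML .
\end{equation}

Suppose that a transmission in $\cG$ makes $b\ge1$ deliveries. They go to $b$ different users and concern $b$ different files. Each delivered packet $p$ is stored by the sender and by the other $b-1$ recipients, so $u(p,\cG)\ge b$. If we charge $|\cG|/u(p,\cG)$ to each delivery, the total charge of the transmission is thus at most $|\cG|$.

The groups in a slot have total size $K$, and there are at most $NRL$ slots in all runs. Summing over the pairs $(p,\cG)$ with $v(p,\cG)>0$, and using \eqref{eq_uv} and the Cauchy--Schwarz inequality, we get
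\[
KNRL\ge\sum_{p,\cG}\frac{v(p,\cG)\,|\cG|}{u(p,\cG)}
\ge\sum_{p,\cG}\Big(v(p,\cG)+\frac{v(p,\cG)^2}{u(p,\cG)}\Big)
\ge D+\frac{D^2}{PKML}.
\]
Substituting \eqref{eq_D} and dividing by $KNL$ gives \eqref{eq_oneshot}.

\subsection{The Grid Scheme}

Identify the users with the points of $[m]^P$. The groups of the $i$-th partition are the $m^{P-1}$ lines parallel to the $i$-th axis. Put
\[
A\triangleq\tau\binom{m-1}{\tau-1}^P,\qquad
A'\triangleq P\tau\binom{m-1}{\tau}\binom{m-1}{\tau-1}^{P-1}=\frac{P(m-\tau)}{\tau}A,\qquad L\triangleq A+A'.
\]
Split each file into $L$ pieces, and encode them with an MDS code into $\tau\binom m\tau^P$ packets. Index the packets by $(\cT_1,\ldots,\cT_P;j)$, where each $\cT_i$ is a $\tau$-subset of $[m]$ and $j\in[\tau]$. Such a packet is stored by the users in $\cT_1\times\cdots\times\cT_P$. Each user stores $A$ packets of each file, so $\mu=A/L=\tau/(\tau+P(m-\tau))$.

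Each line runs the delivery scheme of \cite{D2D}, as follows. Consider a line in direction $i$, whose other coordinates are $k_{i'}$ for $i'\ne i$. Choose $\tau$-sets $\cT_{i'}\ni k_{i'}$ for all $i'\ne i$, a set $\cS\subseteq[m]$ of size $\tau+1$, and an element $s\in\cS$. For each such choice, the user at position $s$ on the line sends one XOR. For each $s'\in\cS\setminus\{s\}$, this XOR contains one packet of the file requested at position $s'$, namely the packet with $\cT_i=\cS\setminus\{s'\}$ and with $j$ equal to the rank of $s$ in $\cS\setminus\{s'\}$.

The sender stores all $\tau$ summands, and each of the $\tau$ recipients stores all but its own. Over all lines and choices, user $(k_1,\ldots,k_P)$ recovers, exactly once, each packet of its file for which $k_i\notin\cT_i$ holds for exactly one $i$. There are $A'$ such packets. The user therefore holds $L$ different packets and decodes its file.

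In every slot, a fraction $\tau/m$ of all users recover a packet, so there are $A'm/\tau$ slots. Since $(1-\mu)/(P\mu)=(m-\tau)/\tau$, the delay is
\[
\frac{A'}{L}\cdot\frac m\tau=(1-\mu)\Big(1+\frac{m-\tau}{\tau}\Big)=(1-\mu)+\frac{(1-\mu)^2}{P\mu}.
\]

\textbf{Example 1}: Let $P=2$, $m=3$ and $\tau=2$. Nine users with $\mu=1/2$ form a $3\times3$ array, and the two partitions are its rows and its columns. Each file is split into $16$ pieces and encoded into $18$ packets $W^j_{n,uv}$, with $u,v\in[3]$ and $j\in[2]$. The packet $W^j_{n,uv}$ is stored by the four users outside row $u$ and column $v$.

Suppose that the users $(1,1),(1,2),(1,3)$ request the files $1,2,3$. For each $u\in\{2,3\}$, they send, respectively,
\[
W^1_{2,u2}\oplus W^1_{3,u3},\qquad
W^1_{1,u1}\oplus W^2_{3,u3},\qquad
W^2_{1,u1}\oplus W^2_{2,u2}.
\]
The other rows do the same in parallel, which takes six slots. The columns then take six more. Each user stores $8$ packets of its file and recovers $8$, so the delay is $12/16=3/4$. With a single partition, \eqref{eq_oneshot} forces every one-shot scheme to have delay at least $1$.

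\begin{thebibliography}{00}

\bibitem{Centralized} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.

\bibitem{Decentralized} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, no. 4, pp. 1029--1040, 2015.

\bibitem{Factor2} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, pp. 647--663, 2019. Numbering as in arXiv:1702.04563.

\bibitem{D2D} M. Ji, G. Caire, and A. F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 2, pp. 849--869, 2016.

\bibitem{Source} J. Chen, H. Yin, X. You, Y. Geng, and Y. Wu, ``Centralized coded caching with user cooperation,'' arXiv:1904.05487, 2019.

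\bibitem{Journal} J. Chen, X. You, Y. Wu, and S. Ma, ``Coded caching for broadcast networks with user cooperation,'' arXiv:2006.16818, 2020.

\bibitem{Multiserver} S. P. Shariatpanahi, S. A. Motahari, and B. H. Khalaj, ``Multi-server coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, pp. 7253--7271, 2016.

\bibitem{Zewail} A. A. Zewail and A. Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930, 2017.

\bibitem{Wan1} K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, ``A novel asymmetric coded placement in combination networks with end-user caches,'' arXiv:1802.10481, 2018.

\bibitem{Wan2} K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, ``On the benefits of asymmetric coded cache placement in combination networks with end-user caches,'' arXiv:1802.10474, 2018.

\bibitem{Shangguan} C. Shangguan, Y. Zhang, and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 8, pp. 5755--5766, 2018.

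\bibitem{Fischer} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, ``Monotonicity testing over general poset domains,'' in \emph{Proc. ACM Symp. Theory of Computing (STOC)}, 2002.

\bibitem{AMS} N. Alon, A. Moitra, and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. ACM Symp. Theory of Computing (STOC)}, 2012.

\bibitem{Shanmugam} K. Shanmugam, A. M. Tulino, and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa-Szem\'eredi graphs,'' arXiv:1701.07115, 2017.

\bibitem{Yapar} \c{C}. Yapar, K. Wan, R. F. Schaefer, and G. Caire, ``On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery,'' arXiv:1901.05921, 2019.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, no. 301, pp. 13--30, 1963.

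\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, pp. 471--480, 1973.

\end{thebibliography}
\end{document}
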